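# Two-stage stochastic matching with rare requests: a spin glass limit and a phase that is hard for stable algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-stage stochastic matching, part of a bipartite graph is matched before it is known which of the remaining vertices, the requests, will appear. We study sparse random instances with $n$ resources, $n/2$ first-stage vertices and $dn$ requests of mean degree $c$, each appearing with probability of order $1/d$. When $n\to\infty$ and then $d\to\infty$, the rescaled gain from using these probabilities is, for every $c$, the ground state of a Gaussian spin glass determined by the Karp–Sipser equation. Where two Karp–Sipser solutions coexist, it is the maximum of the smaller of two such Hamiltonians. If the first-stage degree diverges, both cases are given by a Parisi formula. For large $c$ and expected demand below supply, we find three phases in $d$. In the middle one the optimum leaves $O(c^2e^{-c})n$ vertices unserved. Every stable algorithm, including message passing with a bounded number of sweeps, leaves at least order $e^{-c/2}n$, and to leading order does no better than ignoring the second stage.

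---

Statistical physics sorts random optimization problems by the structure of their low-energy states, and this structure often predicts what algorithms can achieve. Maximum matching is the standard example of a problem without glassy behavior. Its value on sparse random graphs follows from one scalar equation [1–3], and it is solvable in polynomial time.

Uncertainty removes the second property. If some vertices must be matched before the others are revealed, the problem is NP-hard [4]. Later work has given worst-case approximation guarantees, such as $0.767$ [5] and $7/8$ [6]. Exact results on random matching markets, such as [7], concern a matching chosen with the whole graph known.

Altarelli, Braunstein, Ramezanpour and Zecchina [8] asked what happens on typical two-stage instances. They derived a cavity algorithm and observed that the second stage has competing fixed points above connectivity $e$. They also gave numerical evidence of a hard phase at large connectivity. We know of no rigorous evaluation of the optimum, and of no proof of such a phase.

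Here we obtain both, in their ensemble with the second-stage demand divided among $d$ times as many requests. As $d\to\infty$ the problem becomes an explicit spin glass (Theorem 1). In this limit, at large connectivity, a greedy rule is nearly optimal when expected demand exceeds supply. Otherwise stable algorithms obtain a vanishing share of the possible gain (Theorem 2). At finite $d$, large connectivity and excess supply, we locate a phase in which stable algorithms are worse than the optimum by a factor exponential in the connectivity (Theorem 3).

The main step is a variational formula for the second stage that holds simultaneously for all first-stage decisions. We combine it with known tools: Gaussian replacement at large degree [9], the overlap gap method [10] for algorithms with concentrated overlaps [11], and the weighted second moment [12]. The three phases parallel those of random satisfiability [13].

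## The problem and its random ensemble.

Let $|R|=n$ be even, $|L_1|=n/2$ and $|L_2|=dn$, with $d$ a positive integer. Edges between $L_2$ and $R$ are present independently with probability $c/n$, and edges between $L_1$ and $R$ with probability $c_1/n$. We take $c_1=c$ unless otherwise stated.

A request $l\in L_2$ has neighborhood $A_l$. It is available ($t_l=1$) independently with probability $p_l=\pi_l/d$. The $\pi_l$ are i.i.d. with a fixed law on $(0,1]$, of mean $\lambda$ and second moment $b$. The simulations of [8] have $d=1$ and $\pi$ uniform.

A first-stage matching leaves a set $S\subset R$ free. Let $\nu(S,\mathbf t)$ be the matching number between $S$ and the available requests. The expected final size and the *loss* are
$$W(S)=n-|S|+F(S),\qquad F(S)=\mathbb E_{\mathbf t}\,\nu(S,\mathbf t),\qquad \mathcal L(S)=\frac n2+\sum_lp_l-W(S).$$
The loss is the expected number of available left vertices that stay unmatched. The energy of [8] is $2\mathcal L$ plus a constant.

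Removing a vertex from $S$ lowers $F$ by at most one. The optimum is therefore attained on the family $\mathcal B$ of sets left free by maximum matchings of $L_1$. These are the bases of a matroid, the dual of a transversal matroid.

We use Theorem 3 of [3] in the following form. Suppose $an$ left vertices have i.i.d. degrees, with finite mean and generating function $Q$, and uniform neighbors among $\sigma n$ right vertices. Then, in probability,
$$\frac\nu n\to\min_{0\le h\le1}\big\{\sigma\varphi(h)+a[1-Q(1-h)]\big\},\qquad \varphi(h)=1-h+h\log h. \tag{1}$$
In particular, the members of $\mathcal B$ have size $(s+o(1))n$ for a constant $s\ge 1/2$. Put
$$\psi(h)=s\varphi(h)+\lambda(1-e^{-csh}),\qquad \mathcal H=\operatorname{argmin}\psi .$$
Every $h\in\mathcal H$ solves the Karp–Sipser equation $h=\exp(-c\lambda e^{-csh})$.

A *blind* rule picks $S\in\mathcal B$ without looking at $L_2$. By (1) it achieves $W/n\to w_0=1-s+\min\psi$. We measure the *gain* over it by
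$$\Gamma(S)=\sqrt d\,\big(W(S)/n-w_0\big).$$
Optimal values carry a star. We write $a\approx a'$ when $\lim_{d\to\infty}\limsup_{n\to\infty}|a-a'|=0$. The symbols $o(1)$ and $o_c(1)$ refer to $n\to\infty$ and $c\to\infty$ respectively. Constants $C$ do not depend on $c,d,n$, and $\mathrm{Ent}$ is the binary entropy in nats.

Let $\mathsf P(\xi)$ be the limiting maximum per spin of the centered Gaussian field on $\{\pm1\}^n$ with covariance $n\xi(q)$ at overlap $q$. By the Parisi formula [14], $\mathsf P(\xi)=\lim_{\beta\to\infty}\mathcal P(\beta^2\xi)/\beta$, where
$$\mathcal P(\xi)=\inf_\mu\Big\{\mathbb E\,\Phi_\mu\big(0,\sqrt{\xi'(0)}\,\zeta\big)-\tfrac12\int_0^1q\,\xi''(q)\mu(q)\,dq\Big\}.$$
Here $\mu$ is a distribution function on $[0,1]$, $\zeta$ is standard normal, and $\Phi_\mu$ solves $\partial_q\Phi=-\frac12\xi''(\Phi_{xx}+\mu\Phi_x^2)$ with $\Phi(1,x)=\log2\cosh x$.

**Theorem 1.** *Fix $c>0$, and let $c_1$ be fixed or tend to infinity with $n$. Let $H_h(S)$ be centered Gaussian variables, independent of $\mathcal B$, with*
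$$\mathbb E\,H_h(S)H_{h'}(S')=nb\exp\big[-cs(h+h')+chh'|S\cap S'|/n\big].$$
*Then*
$$\mathbb E\,\Gamma^*\approx\frac1n\,\mathbb E\max_{S\in\mathcal B}\,\min_{h\in\mathcal H}H_h(S). \tag{2}$$
*The set $\mathcal H$ has two points if $\lambda=s$ and $cs>e$, and one point otherwise. If $c_1\to\infty$, then $s=1/2$ and*
$$\mathbb E\,\Gamma^*\approx\min_\alpha\,\mathsf P\Big(\sum_{h,h'\in\mathcal H}\alpha_h\alpha_{h'}\xi_{hh'}\Big),\qquad \xi_{hh'}(q)=b\,e^{-c(h+h')/2+chh'(1+q)/4}, \tag{3}$$
*where $\alpha$ ranges over probability vectors on $\mathcal H$.*

An algorithm maps an instance and a random seed to a first-stage matching, with free set $S$. Let $S^{(l)}$ be the output after resampling $(A_l,\pi_l)$ and keeping everything else. We call the algorithm *stable* if
$$\sum_{l\in L_2}\mathbb E\,|S\triangle S^{(l)}|^2=o(n^2). \tag{4}$$
This holds whenever the decision at each vertex depends only on the ball of radius $a\log n$ around it, for small $a=a(c,d)$. Indeed, the second moment of the size of a ball grows at most exponentially with its radius. The reinforced Max-Sum algorithm of [8] is thus stable if it is stopped after that many parallel sweeps and conflicts are resolved locally.

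The *greedy rule* chooses $S\in\mathcal B$ to maximize the expected demand $\sum_{r\in S}\sum_{l:\,r\in A_l}p_l$, with a fixed order for ties. It runs in polynomial time. It is stable, because changing one weight changes the greedy basis of a matroid by at most one exchange.

**Theorem 2.** *Let $c_1=c$ be large, $d\ge d_0(c)$, and $n$ sufficiently large.*

*(a) If $\lambda\le1/2$, then $\mathbb E\,\Gamma^*=(1+o_c(1))\sqrt{2b\log2}\;e^{-c/4}$, and every stable algorithm has $\mathbb E\,\Gamma\le C\,c^{-1/2}\log c\cdot\mathbb E\,\Gamma^*$.*

*(b) If $\lambda>1/2$, the greedy rule has $\mathbb E\,\Gamma\ge(1-Ce^{-c/4})\,\mathbb E\,\Gamma^*>0$.*

Part (a) includes the balanced load $\lambda=1/2$ used in [8].

**Theorem 3.** *Fix $\lambda<1/2$ and $\epsilon>0$. Let $c_1=c$ be large, $d\ge1$ arbitrary, $\theta=de^{-c/2}$, and $n$ sufficiently large.*

*(i) If $\theta\le1/(3c)$, a stable polynomial-time algorithm has $\mathbb E\mathcal L\le Cc^2e^{-c}n$.*

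*(ii) If $\theta\le\log2-\epsilon$, then $\mathbb E\mathcal L^*\le Cc^2e^{-c}n$. If $\theta\ge\log2+\epsilon$, then $\mathbb E\mathcal L^*\ge e^{-c/2}n/C$.*

*(iii) Every stable algorithm has $\mathbb E\mathcal L\ge\lambda e^{-c/2}n\,\big(1-C\log c/\sqrt{c\theta}\big)$.*

For comparison, a blind rule loses $(\lambda+o_c(1))e^{-c/2}n$ by Lemma 6 below. Even advance knowledge of $\mathbf t$ loses order $e^{-c}n$, because of isolated vertices. So for $(\log c)^2/c\ll\theta\le\log2-\epsilon$, the optimum has the same exponent as advance knowledge, while stable algorithms do no better than the blind rule to leading order.

## Estimating single-stage matchings.

**Lemma 4.** *For $s\in[1/2,1]$, the set $\mathcal H$ is one point, unless $\lambda=s$ and $cs>e$, when it consists of two points $h_-<h_+$. For large $c$, the minimizer is at most $e^{-c/3}$ if $\lambda>s$. It is at least $1-ce^{-c/3}$ if $\lambda<s$, and so is $h_+$.*

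*Proof.* The sign of $\psi'$ is that of $c\lambda-\chi(h)$, where $\chi(h)=-e^{csh}\log h$. The sign of $\chi'$ is that of $-csh\log h-1$. For $cs\le e$ the function $\chi$ decreases, so the minimizer is unique.

For $cs>e$ it decreases, increases and decreases again. Each decreasing branch carries at most one local minimum of $\psi$. Their values differ by a strictly monotone function of $\lambda$, because $\partial_\lambda\psi$ increases with $h$. So they tie for at most one $\lambda$.

Let $\lambda=s$. If $h$ is stationary, so is $h'=e^{-csh}$, and both have value $s(2-h-h'-cshh')$. If $h=h'$, then $csh>1$ and $h$ lies on the increasing branch. There are therefore two minimizers, with $h_\pm=e^{-csh_\mp}$.

Since $h_-$ lies on the first branch, $csh_-=o_c(1)$. This gives in turn $h_+=1-o_c(1)$, then $h_-\le e^{-c/3}$, then $h_+\ge1-ce^{-c/3}$. Finally, minimizers are nonincreasing in $\lambda$. ∎

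**Lemma 5.** *With high probability, every subset of $R$ of size $n/2$ is within Hamming distance $4n/\sqrt{c_1}$ of a member of $\mathcal B$.*

*Proof.* Put $\eta=2/\sqrt{c_1}$. Except with probability $2^{3n/2}e^{-4n}$, any subsets of $L_1$ and $R$ of size at least $\eta n$ are joined by an edge. By König's theorem, all but $\eta n$ vertices of the complement of the given set can then be matched to $L_1$. Augmenting to a maximum matching uses at most $\eta n$ further vertices. ∎

**Lemma 6.** *Fix $\eta>0$. In (1), let $\sigma\in[1/3,1]$ and $a\le\sigma-\eta$, and let the degree law be pointwise at most $3\,\mathrm{Poisson}(c\sigma)$. For large $c$, the number of unmatched left vertices divided by $n$ tends to $aQ(0)+O(c^2e^{-2c\sigma})$.*

*Proof.* The limit is $\max_u[aQ(u)-\sigma\varphi(1-u)]$, and $\varphi(1-u)\ge u^2/2$. For $u\le1/c$,
$$Q(u)\le Q(0)+6cu\,e^{-c\sigma}, \tag{5}$$
which gives the stated bound. For larger $u$ the bracket is negative. If $u\le1-c^{-1/2}$, this is because $Q(u)\le3e^{-\sigma\sqrt c}$. Otherwise it is because $\sigma\varphi(1-u)=\sigma-o_c(1)>a$. ∎

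Applied to the first stage with $c_1=c$, the lemma gives $0<s-1/2=O(e^{-c})$.

## Optimizing the second stage for fixed $S$ and $\mathbf t$.

We first bound $\nu(S,\mathbf t)$ from below by local quantities. As in [3, 15], we work at positive temperature. Suppose the graph between $L_2$ and $S$ has degrees at most $\Delta$. Fix large integers $B,J$, put $z=B^{2J+2}$, and consider
$$u_{l\to r}=\frac{t_l\,z}{1+\sum_{r'\ne r}u_{r'\to l}},\qquad u_{r\to l}=\frac z{1+\sum_{l'\ne l}u_{l'\to r}} .$$
On the logarithms of the nonzero messages, this map contracts the sup norm by the factor $\Delta z/(1+\Delta z)$. Hence it has a unique fixed point $u$. After $T=T(\Delta,z)$ iterations from a constant start, the messages $\tilde u$ are within a factor 2 of it. The weights
$$y_{lr}=\frac{u_{l\to r}u_{r\to l}}{z+u_{l\to r}u_{r\to l}}=\frac{u_{l\to r}}{1+\sum_{l'}u_{l'\to r}}=\frac{t_l\,u_{r\to l}}{1+\sum_{r'}u_{r'\to l}}$$
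form a fractional matching of the available graph. Since the graph is bipartite, $\nu\ge\sum y_{lr}$.

Take a threshold $K\in\{B^2,B^4,\dots,B^{2J}\}$, and make three definitions.

- An edge $(l,r)$ is *heavy* if $\tilde u_{l\to r}>K$.
- An edge $(l,r)$ is *open* if no other edge at $r$ is heavy.
- A vertex $r$ is *clean* if no $u_{l\to r}$ lies in $(K/B,KB)$.

These $J$ intervals are disjoint. We can therefore fix $K$, independently of $\mathbf t$, so that the number $N_0$ of unclean vertices has mean at most $\Delta n/J$.

A clean $r$ with at least two heavy edges has weight at least $1-B^{-2}$, and none of its edges is open.

Now let $l$ be available, with all neighbors clean. Then $u_{r\to l}\ge zB/((\Delta+1)K)$ on its open edges, and $u_{r\to l}\le z/(KB)$ on the others. Also $z/(KB)\ge1$. So if $l$ has an open edge, its open edges have total weight at least $1-(\Delta+1)^2/B^2$.

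The two kinds of vertices use disjoint sets of edges. Therefore
$$\nu(S,\mathbf t)\ge N_R+N_L-(\Delta+1)N_0-(\Delta+1)^2B^{-2}(d+1)n, \tag{6}$$
where $N_R$ counts the $r\in S$ with at least two heavy edges, and $N_L$ counts the available requests with an open edge.

## Averaging over $\mathbf t$.

For $x\in[0,1]^S$, extended by zero to $R$, define
$$\Psi_S(x)=\sum_{r\in S}\varphi(x_r)+\Lambda(x),\qquad \Lambda(x)=\sum_lp_l\Big[1-\prod_{r\in A_l}(1-x_r)\Big].$$

**Proposition 7.** *For every instance and every $S$, $F(S)\le\min\Psi_S+n/(2d)$. For $d\ge2$,*
$$\mathbb E\max_S\big(\min\Psi_S-F(S)\big)_+\le n/d+o(n).$$

Taking the minimum selects the stationary point of largest energy, in agreement with the numerical observation in [8].

*Proof of the lower bound.* Delete each request that has degree above $\Delta$, or that has a neighbor adjacent to more than $\Delta$ requests. This changes every $F(S)$ and $\Psi_S(x)$ by at most the number deleted. The mean of that number, divided by $n$, vanishes as $\Delta\to\infty$.

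All but $o(n)$ vertices, in expectation, have a tree as their ball of radius $T+3$. This property survives restriction to any $S$.

Let $U_{lr}\le1/d$ be the probability over $\mathbf t$ that $(l,r)$ is heavy, and put $x_r=\prod_l(1-U_{lr})$. If the ball of $r$ is a tree, its edges are heavy independently. At least two are heavy with probability
$$1-x_r-x_r\sum_l\frac{U_{lr}}{1-U_{lr}}\ \ge\ 1-x_r+\frac{x_r\log x_r}{1-1/d}\ \ge\ \varphi(x_r)-\frac1d .$$
If the ball of $l$ is a tree, then $t_l$ and the events that its edges are open are independent. The edge $(l,r)$ is open with probability at least $x_r$. Hence
$$\mathbb E_{\mathbf t}(N_R+N_L)\ge\Psi_S(x)-n/d-o(n).$$
Insert this in (6). None of the error bounds depends on $S$. Let $n\to\infty$, then $B,J\to\infty$, then $\Delta\to\infty$.

*Proof of the upper bound.* We interpolate along an adaptively chosen path, in the spirit of [16]. Let request $l$ appear $\mathrm{Poisson}(\tau p_l)$ times. For each $r\in S$, add $\mathrm{Poisson}(w_r)$ left vertices adjacent only to $r$. Let $f(\tau,w)$ be the expected matching number, which is a smooth function.

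Let $D\subset S$ be the set of vertices missed by some maximum matching. A new left vertex enlarges the matching exactly when it has a neighbor in $D$. By submodularity of the matching number in the left vertices, $D$ shrinks as they are added. Put $y_r=\mathbb P(r\in D)$. Harris's inequality gives
$$\partial_{w_r}f=y_r,\qquad \partial_\tau f=\sum_lp_l\,\mathbb P(A_l\cap D\ne\emptyset)\le\Lambda(y).$$

Fix $x$ and set $V(\tau,w)=\int_0^1\nabla\Lambda(x+u(y-x))\,du$. This field is smooth, bounded and nonnegative, and $\Lambda(y)-\Lambda(x)=V\cdot(y-x)$. Solve $\dot w=-V$ backwards from $w(1)=0$, so that $w\ge0$ throughout. Along this path $f-x\cdot w-\tau\Lambda(x)$ is nonincreasing in $\tau$. Thus
$$f(1,0)-\Lambda(x)\le\sum_{r\in S}\sup_{w\ge0}\,(1-e^{-w}-x_rw)=\sum_{r\in S}\varphi(x_r).$$
Coupling the Bernoulli and Poisson arrivals gives $F(S)\le f(1,0)+\sum_lp_l^2/2$, which finishes the proof. ∎

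## Optimizing over $S$.

We need two comparison estimates for $M(z)=\max_{i\in I}\min_{j\le2}z_{ij}$, where $\log|I|\le2n$. Replace the maximum and minimum by their soft versions at inverse temperature $\beta$. This changes $M$ by $O(n/\beta)$. The absolute values of the partial derivatives of order $k\le3$ of the new function sum to at most $C\beta^{k-1}$.

**(G1)** Let $Z_1,\dots,Z_{dn}$ be centered i.i.d. vectors. Replacing $d^{-1/2}\sum_lZ_l$ by a Gaussian vector with the same covariance changes $\mathbb EM$ by at most $C(1+\mathbb E\|Z_1\|_\infty^3)\,nd^{-1/6}$.

To see this, interpolate with weights $\sqrt\tau$ and $\sqrt{1-\tau}$, integrate by parts in the Gaussian, and expand in each $Z_l$. The second-order terms cancel. The remainder is at most $C\beta^2nd^{-1/2}\,\mathbb E\|Z_1\|_\infty^3$, and we take $\beta=d^{1/6}$.

**(G2)** By the same interpolation, changing each entry of a Gaussian covariance by $o(n)$, uniformly, changes $\mathbb EM$ by $o(n)$.

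*Proof of (2).* Put $X(x)=\sqrt d\,(\Lambda(x)-\mathbb E\Lambda(x))$ for $x\in[0,1]^R$. We claim that
$$\mathbb E\sup_{\|x-x'\|_1\le\eta n}|X(x)-X(x')|\le C(\sqrt{c\eta}+d^{-1/6})n+o(n). \tag{7}$$
Since $X$ is multilinear, $X(x)$ is the average of $X(\mathbf 1_D)$ over a random set $D$ with independent coordinates of means $x_r$. Under the monotone coupling, $|D\triangle D'|\le2\eta n$ with probability $1-o(1)$, uniformly in $x,x'$. There are at most $4^n$ such pairs, and each increment has variance at most $2c\eta n$. Now (G1) and the usual bound on Gaussian maxima give (7).

Taking $\eta=1$ and using bounded differences, we also have $\sup|X|\le C(1+\sqrt c)n$ with high probability.

Let $S\in\mathcal B$ and let $\bar x$ be the mean of $x$ over $S$. Uniformly in $S$ and $x$,
$$\frac{\Psi_S(x)}n=\psi(\bar x)+\frac1n\sum_{r\in S}[\varphi(x_r)-\varphi(\bar x)]+\frac{X(x)}{n\sqrt d}+o(1).$$
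Because $\varphi''\ge1$, the sum is at least $\frac12\sum_{r\in S}(x_r-\bar x)^2$. Fix $\eta>0$ and compare with $x=h\mathbf 1_S$. For large $d$, with high probability, every minimizer of every $\Psi_S$ is within $\ell^1$ distance $\eta n$ of $h\mathbf 1_S$ for some $h\in\mathcal H$. Proposition 7 and (7), with $\eta\to0$ last, now give
$$\mathbb E\max_{S\in\mathcal B}\Big|\Gamma(S)-\frac1n\min_{h\in\mathcal H}X(h\mathbf 1_S)\Big|\approx0. \tag{8}$$

It remains to identify the covariance. For a random request with neighborhood $A$, write $g=(1-h)^{|A\cap S|}$ and $g'=(1-h')^{|A\cap S'|}$. Then
$$\tfrac1n\mathrm{Cov}\big(X(h\mathbf 1_S),X(h'\mathbf 1_{S'})\big)=b\,\mathbb Egg'-b\,\mathbb Eg\,\mathbb Eg'+(b-\lambda^2)(1-\mathbb Eg)(1-\mathbb Eg'),$$
$$\mathbb Egg'=\exp\big[-\tfrac cn\big(h|S|+h'|S'|-hh'|S\cap S'|\big)\big]+o(1). \tag{9}$$
The last two terms of the covariance do not depend on $S,S'\in\mathcal B$. They are absorbed by adding Gaussian shifts of size $O(\sqrt n)$ to the two fields being compared. So (G1) and (G2) yield (2). The description of $\mathcal H$ is Lemma 4. ∎

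*Proof of (3).* By Lemma 5, $s=1/2$ and every balanced set is within $o(n)$ of $\mathcal B$. Identify sets with spin configurations. On $\mathcal B$ we have $|S\cap S'|/n=(1+q)/4+o(1)$. By (G2) we may use fields $H_h$ on the whole cube, with covariances $n\xi_{hh'}(q)$.

Their joint law is invariant under flipping any set of coordinates. A uniformly chosen maximizer of $\min_hH_h$ is therefore uniform on the cube, and so lies within $o(n)$ of $\mathcal B$ with high probability. By the bound on Gaussian maxima, moving $o(n)$ spins changes the fields by $o(n)$ uniformly. Thus the constraint $S\in\mathcal B$ can be dropped. This proves (3) when $|\mathcal H|=1$.

When $\mathcal H=\{h_-,h_+\}$, put $H^\alpha=\alpha H_{h_+}+(1-\alpha)H_{h_-}$, with covariance $n\xi_\alpha$. The upper bound in (3) follows from $\min_hH_h\le H^\alpha$ for $\alpha\in[0,1]$. For the lower bound, consider the convex function
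$$f_\beta(\alpha)=\lim_n\frac1{\beta n}\,\mathbb E\log\sum_Se^{\beta H^\alpha(S)}\ \ge\ \mathsf P(\xi_\alpha).$$

We first show that it is differentiable. Write $\xi_\alpha(q)=\sum_p\gamma_p(\alpha)^2q^p$. The matrix $(e^{chh'/4})_{h,h'\in\mathcal H}$ is positive definite, so each $\gamma_p$ is the Euclidean norm of a nonvanishing affine function of $\alpha$. It is smooth, and its Lipschitz constant is at most $\gamma_p(0)+\gamma_p(1)$, which is summable in $p$.

The limiting free energy is convex and $\ell^1$-Lipschitz in $(\gamma_p)$, and all its partial derivatives exist [17]. It is therefore differentiable in any finite set of these coordinates. The remaining coordinates contribute an arbitrarily small amount to the difference of the one-sided derivatives of $f_\beta$. So that difference is zero.

Let $\alpha$ minimize $f_\beta$ on $[0,1]$. By differentiability and Gaussian concentration, $(H_{h_+}-H_{h_-})/n$ concentrates at $f_\beta'(\alpha)$ under the Gibbs measure. This derivative is zero if $0<\alpha<1$, nonnegative if $\alpha=0$, and nonpositive if $\alpha=1$. In each case a typical Gibbs sample satisfies
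$$\min_hH_h\ge H^\alpha-o(n)\ge n\big(f_\beta(\alpha)-\beta^{-1}\log2\big)-o(n).$$
Letting $\beta\to\infty$ proves (3). ∎

## Comparing with stable algorithms.

For $h\in(0,1]$ put
$$\kappa=ch^2,\qquad v=b\,e^{-cs(2h-h^2)},\qquad g_S(A)=(1-h)^{|A\cap S|},$$
$$Y(S)=d^{-1/2}\sum_l\big[\lambda\,\mathbb E_A\,g_S(A)-\pi_lg_S(A_l)\big].$$
Note that $X(h\mathbf 1_S)-Y(S)=d^{-1/2}\sum_l(\pi_l-\lambda)$, which has mean zero.

**Lemma 8.** *If $\kappa$ exceeds an absolute constant, then for every $d$ the output of a stable algorithm satisfies $\mathbb E\,Y(S)\le Cn\sqrt{v/\kappa}\,\log\kappa+o(n)$.*

*Proof.* Condition on the seed and the first-stage graph. Outside an event of probability $o(1)$, (4) holds conditionally and every output has $|S|\ge(s-o(1))n$. Since $|Y|\le n\sqrt d$, events of probability $o(1)$ can be ignored.

Put $k=\lceil\kappa\rceil$ and $\delta=4\log\kappa/\kappa$. Take $k$ instances that share their first $j$ requests and are otherwise independent. Let $S^1,\dots,S^k$ be the outputs, and set $\delta_j=\mathbb E|S^1\triangle S^2|/n$.

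We have $\delta_{dn}=0$, and (4) gives $|\delta_{j+1}-\delta_j|=o(1)$ uniformly in $j$. If $\delta_0\le\delta$, take $j=0$. Otherwise choose $j$ with $\delta_j=\delta+o(1)$.

By the Efron–Stein inequality and (4), $|S^1\triangle S^2|$ has variance $o(n^2)$. So with high probability all pairwise distances are at most $2\delta n$, and they are at least $\delta n/2$ if $j>0$. The number of such tuples is at most
$$2^ne^{kn\,\mathrm{Ent}(2\delta)}\le e^{Cn\log^2\kappa}.$$

Fix one such tuple. Let $\bar Y$ be the average over $i$ of $Y(S^i)$, evaluated in instance $i$. It is a sum of independent terms $\mathbb EZ-Z$ with $Z\ge0$, one for each distinct request. By (9),
$$b\,\mathbb E\,g_Sg_{S'}\le v\,e^{-\kappa|S\triangle S'|/(2n)}+o(1).$$
Up to $o(1)$, a shared request thus has $\mathbb EZ^2\le(v/d)(1/k+1/\kappa)$. Each of the $k(dn-j)$ other requests has $\mathbb EZ^2\le v/(dk^2)$. The total is at most $2nv/\kappa+o(n)$.

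For $Z\ge0$ and $u\ge0$ we have $\mathbb Ee^{u(\mathbb EZ-Z)}\le e^{u^2\mathbb EZ^2/2}$. So the expected maximum of $\bar Y_+$ over the tuples is at most $Cn\sqrt{v/\kappa}\log\kappa+o(n)$. At the actual outputs, $\bar Y$ has mean $\mathbb E\,Y(S)$, because each instance has the original law. ∎

*Proof of Theorem 2.* For large $c$ we have $\lambda<s$ in case (a) and $\lambda>s$ in case (b). So $\mathcal H=\{h\}$.

Take a maximal subfamily of $\mathcal B$ with pairwise distances at least $n/\sqrt c$. By Lemma 5, the balls of radius $5n/\sqrt c$ around its members cover all balanced sets. It therefore has $2^{(1-o_c(1))n}$ members. Comparison with independent Gaussians by the Sudakov–Fernique inequality gives, up to $o(1)$,
$$(1-o_c(1))\sqrt{2v\big(1-e^{-\kappa/(2\sqrt c)}\big)\log2}\ \le\ \frac1n\,\mathbb E\max_{\mathcal B}H_h\ \le\ \sqrt{2v\log2}. \tag{10}$$

(a) Lemma 4 and $s=1/2+O(e^{-c})$ give $\kappa\sim c$ and $v\sim be^{-c/2}$. Then (2) and (10) determine $\mathbb E\,\Gamma^*$.

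An algorithm may output a set outside $\mathcal B$, of size $\sigma n$ with $\sigma\ge s-o(1)$. Proposition 7 at $x=h\mathbf 1_S$ gives
$$\frac{W(S)}n\le\big[1-\sigma+\sigma\varphi(h)+\lambda(1-e^{-c\sigma h})\big]+\frac{X(h\mathbf 1_S)}{n\sqrt d}+\frac1{2d}+o(1).$$
The bracket is concave in $\sigma$. At $\sigma=s$ it equals $w_0$, and its slope there is $-h$ by the Karp–Sipser equation. Hence $\mathbb E\,\Gamma\le\mathbb E\,Y(S)/n+d^{-1/2}+o(1)$, and Lemma 8 applies.

(b) Now $h\le e^{-c/3}$ and $v\sim b$, so (10) gives $\mathbb E\,\Gamma^*\ge hc^{1/4}/C$. With $N=|A_l\cap S|$, write
$$1-(1-h)^N=hN-\mathrm{rem}(N),\qquad 0\le\mathrm{rem}(N)\le h^2N^2 .$$
The greedy rule maximizes over $\mathcal B$ the part of $X(h\mathbf 1_S)$ coming from $hN$. The other part has variance at most $Ch^4c^4n$. By (G1), its maximum modulus has mean at most $Ch^2c^2n$ for large $d$. By (8), the greedy gain is then within $Ch^2c^2\le Ce^{-c/4}\,\mathbb E\,\Gamma^*$ of the optimum. ∎

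## Locating the three phases.

We now prove Theorem 3.

*Lower bounds.* A request with no neighbor in $S$ cannot be served. So
$$\mathcal L(S)\ge|S|-\frac n2+\frac{\Sigma(S)}d,\qquad \Sigma(S)=\sum_l\pi_l\,\mathbf 1\{A_l\cap S=\emptyset\}. \tag{11}$$
With $h=1$ and $\sigma=|S|/n\ge1/2$, the right side equals
$$n\big(\sigma-\tfrac12+\lambda e^{-c\sigma}\big)-Y(S)/\sqrt d+o(n).$$
The first term is smallest at $\sigma=1/2$. Since $\sqrt{v/d}\le e^{-c/2}/\sqrt\theta$, Lemma 8 proves (iii).

For the second claim of (ii), (11) lets us assume $\sigma\le1/2+e^{-c/2}$. For each such $S$, the exponential Markov inequality gives
$$\mathbb P\big(\Sigma(S)\le\eta\theta n\big)\le\exp\big\{-\theta n\big[(1-o_c(1))(1-\mathbb Ee^{-\beta\pi})-\beta\eta\big]\big\}.$$
Choose $\beta$ large and then $\eta$ small. If $\theta\ge\log2+\epsilon$, the bound is $o(2^{-n})$. Hence $\mathcal L^*\ge\eta e^{-c/2}n$ with high probability.

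*Reserving a set.* Both upper bounds use the following procedure. Let $S'$ be independent of the first-stage graph, with $n/3\le|S'|\le n/2$. Choose the resources used by $L_1$ with the matroid greedy algorithm, scanning first $R\setminus S'$ and then $S'$, each in a random order fixed by the seed.

The result is a maximum matching, so it leaves $O(e^{-c})n$ vertices of $L_1$ unmatched. By (1) with $a=\sigma=1/2$ and Lemma 4, it uses at most $e^{-c/2}n$ vertices of $S'$ with high probability. By symmetry these form a uniform subset of $S'$, given their number. At worst, then, we lose a uniformly random fraction $\eta_c=3e^{-c/2}$ of $S'$.

Suppose some requests satisfy the hypotheses of Lemma 6 in a subset of $S'$ with $\sigma\ge1/2-1/c$. Thinning preserves the domination by a Poisson law, with $\sigma(1-\eta_c)$ in place of $\sigma$. It replaces $Q(0)$ by $Q(\eta_c)$. By (5) and Lemma 6, the expected number of these requests left unserved is at most
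$$\big(Q(0)+Cc^2e^{-c}\big)n. \tag{12}$$

*Proof of (i).* Fix $S_0$ of size $\lfloor(1/2-1/c)n\rfloor$. Each nonisolated request with no neighbor in $S_0$ picks one of its neighbors at random. Reserve the union $S'$ of $S_0$ and the picks. With high probability there are at most $(e\theta+o(1))n<n/c$ picks, so $|S'|\le n/2$.

Serve the requests that meet $S_0$ inside $S_0$. Their degrees there are Poisson conditioned to be positive, so (12) applies with $Q(0)=0$.

Serve the other requests at their picks. On average $O(e^{-c/2})n$ of them are available, and their picks are independent and uniform in $R\setminus S_0$. A given pick is used by the first stage, or by another available request, with probability $O(e^{-c/2})$. These failures and the isolated requests together cost $O(e^{-c})n$.

Resampling one request changes at most two elements of $S'$, hence at most four of the output. So the algorithm is stable.

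*Proof of the first claim of (ii).* We may let each request draw $k_l\sim\mathrm{Poisson}(c)$ neighbors with replacement, since this alters $O(1)$ requests in expectation. Condition on the $k_l$.

Following [12], we use weights that have no linear part. For a request with $k\ge2$ draws, $N$ of which fall in a balanced set $S'$, put
$$w(0)=0,\qquad w(1)=1+\frac2k,\qquad w(2)=1-\frac2{k(k-1)},\qquad w(N)=1\ \ (N\ge3).$$
For $k\le1$ put $w=1$. For $k\ge2$ the weight changes the binomial probabilities at $0,1,2$ by $2^{-k}(-1,2,-1)$. It therefore preserves both the total mass and the mean.

Define the *planted* law by choosing a balanced $S'$ uniformly and tilting every request by $w$. Given $S'$, and averaging over $k$, the degrees into $S'$ are i.i.d. Their law is at most $2\,\mathrm{Poisson}(c/2)$, and $Q(0)\le(1+c)e^{-c}$. Reserving $S'$, we see from (12) and Markov's inequality that $\mathcal L^*\le Cc^2e^{-c}n$ has planted probability at least $1/2$.

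To transfer this to the true law, we bound the second moment of the likelihood ratio. For two balanced sets with spin overlap $\rho$, the two weights of a request satisfy $\mathbb E\,ww'=1+K_k(\rho)$. By Fourier expansion on $\{\pm1\}^k$, the polynomial $K_k$ has nonnegative coefficients and starts at order $\rho^2$. The second moment is thus at most
$$\mathbb E_\rho\,e^{nK(|\rho|)},\qquad K=\frac1n\sum_lK_{k_l},$$
where $\rho$ is the overlap of two independent uniform balanced sets.

For $k\ge2$, the function $w-1$ differs from $-\mathbf 1\{N=0\}$ by a function of squared norm at most $6\cdot2^{-k}/k$. The triangle inequality then gives, for $0\le\rho\le1$,
$$K_k(\rho)\le2^{-k}\Big[\Big(\frac{1+\rho}2\Big)^{k/2}+\sqrt{6/k}\Big]^2 .$$
Multiplying the $\mathrm{Poisson}(c)$ law by $2^{-k}$ gives $e^{-c/2}\,\mathrm{Poisson}(c/2)$. So for fixed $\eta>0$, with high probability over the degrees,
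$$K(1)\le\theta+o_c(1),\qquad K(1-\eta)=o_c(1).$$

Choose $\eta$ with $\mathrm{Ent}(\eta/2)<\epsilon/2$, and consider two ranges of the overlap.

- Overlaps with $|\rho|>1-\eta$ have probability at most $e^{-n(\log2-\epsilon/2)}$. They contribute $o(1)$.
- For $|\rho|\le1-\eta$ and large $c$, we have $K(|\rho|)\le\rho^2K(1-\eta)/(1-\eta)^2\le\rho^2/8$. Hoeffding's inequality gives $\mathbb P(|\rho|\ge y)\le2e^{-ny^2/4}$. These overlaps contribute $O(1)$.

By Cauchy–Schwarz, the event $\mathcal L^*\le Cc^2e^{-c}n$ has probability bounded away from zero under the true law. Resampling one left vertex changes $\mathcal L^*$ by at most one. So $\mathcal L^*$ concentrates within $o(n)$ of its mean, and the mean obeys the same bound. ∎

## Discussion.

The competing fixed points noticed in [8] have a definite role when requests are rare. Each defines its own spin glass. At large connectivity, the one selected by excess supply resembles a random energy model and obstructs stable algorithms. The one selected by excess demand is almost linear and is nearly solved by the greedy rule. On the coexistence line, which begins at $cs=e$, the first stage has to optimize against both.

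Three questions remain open. The hardness results concern stable algorithms, and do not cover all polynomial-time methods or message passing run for arbitrarily long. The onset of hardness is located only between $\theta\sim1/c$ and $\theta\sim(\log c)^2/c$. Finally, the point simulated in [8], with $d=1$, $\lambda=1/2$ and moderate $c$, lies outside our theorems.
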